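# The Restricted Isometry of ReLU Networks: Sharp Sample Complexity through Transport Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample certifies a regression model only if it measures the size of every hypothesis correctly. For shallow ReLU networks with Gaussian inputs, Goeßmann and Kutyniok formalized this as the Neural Restricted Isometry Property (NeuRIP). For $n$ neurons in dimension $d$ with relative weight bound $c_w$, they showed that $O(n^5c_w^4d)$ samples suffice at fixed accuracy and confidence.

We determine the sample complexity of this property. For deviation $s$ and failure probability $e^{-u}$, it equals
$$\min\{n^2c_w^2,\;n^{10/3}c_w^{2/3}\}\,\frac{d+u}{s^2},$$
up to factors polylogarithmic in $n$ and $c_w$ alone. The upper bound rests on a dimension-free inequality for a transport norm of the neurons, and the lower bound on networks localized in the Gaussian tail. As a consequence, all bounded networks of fixed width that interpolate a teacher have $L^2$ error $m^{-3/2}$ after $m$ samples, up to logarithms.

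## I. Introduction

A learning algorithm sees its hypotheses at finitely many points. If the empirical norm is uniformly close to the $L^2$ norm, then a good fit implies a good prediction, however the fit was found. Goeßmann and Kutyniok [GK20] established this event for shallow ReLU networks by chaining in the sub-Gaussian metric. Their sample size grows with the fifth power of the width $n$ and the fourth power of the weight bound $c_w$.

Restricted isometries of general nonlinear classes are controlled in [EST20, ACD23] by covering numbers and a supremum-type variation, both of which must be estimated for each class. Optimistic rates [SST10, ZDKS23] compare the two norms through a Rademacher-type complexity. For networks this leads to the scale $n^2c_w^2d$ up to logarithms, and we do not regard that scale as new. We know of no earlier bound for this class that is subquadratic in $c_w$, and of no matching lower bound.

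Large weights in a network of unit norm force the neurons to cancel. Three neurons already form an arbitrarily narrow hat [HSX21], and clusters of cancelling neurons are a central obstacle for learning algorithms [CDG+23]. Zhu and Ren [ZR26] control cancellation against smooth tests by localizing the test and restricting the network to lines, with polynomial losses in width and dimension. They also compare the trace and the Frobenius norm of a low-rank matrix. Relatives of both devices appear below, but we need the exact power of the width and no loss in the dimension. We measure cancellation by a Kantorovich–Rubinstein norm, a type of norm studied for networks in [BCI+24].

Section II fixes the setting, and Section III states the matching bounds (Theorem 1). Section IV derives a generalization guarantee (Theorem 2). In Section V we reduce Theorem 1 to four lemmas, whose complete proofs fill the appendices. Section VI lists open questions.

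## II. Notation and Assumptions

Let $\phi(t)=\max(t,0)$. A tuple $\bar p=(w_i,b_i,\kappa_i)_{i=1}^n\in(\mathbb R^d\times\mathbb R\times\{\pm1\})^n$ defines the *shallow network*
$$\phi_{\bar p}(x)=\sum_{i=1}^n\kappa_i\,\phi(\langle w_i,x\rangle+b_i).$$
We put $\theta_i=(w_i,b_i)$ and $\bar x=(x,1)$. The standard Gaussian measure is $\mu$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

**Assumption 1.** For all $i$, we have $0<\|w_i\|\le c_w\|\phi_{\bar p}\|_\mu$ and $|b_i|\le3\|w_i\|$.

Let $\bar P(n,c_w)$ be the set of all such tuples. It covers the parameter sets of [GK20, Theorem 1]. It also covers narrower networks, since a neuron can be split into equal parts. The set is empty for $nc_w<10^{-1/2}$, so we lose only constants by assuming $nc_w\ge2$.

**Assumption 2.** The samples $x_1,\dots,x_m$ are independent with law $\mu$.

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences, and
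$$V=nc_w,\qquad M=\min\{V^2,\,n^{8/3}V^{2/3}\},\qquad L=L_0+\ln(nV).$$
The universal constant $L_0$ is chosen last, so large that powers of $L$ absorb constants. A quantity is *negligible* if its size is at most $Ce^{-cL^2}$. It stays negligible when multiplied by $e^{CL}$, and hence by fixed powers of $n$, $V$ and $L$.

## III. Concentration of the Empirical Norm

The *empirical norm* is given by $\|f\|_m^2=\frac1m\sum_jf(x_j)^2$.

**Definition 1** ([GK20])**.** The event $\mathrm{NeuRIP}_s(\bar P)$ holds if every $\bar p\in\bar P$ satisfies
$$(1-s)\|\phi_{\bar p}\|_\mu^2\le\|\phi_{\bar p}\|_m^2\le(1+s)\|\phi_{\bar p}\|_\mu^2 .$$

**Theorem 1.** *Let $u\ge2$, $s\in(0,1)$ and $\bar P=\bar P(n,c_w)$, and let Assumption 2 hold.*

*(i) $\mathrm{NeuRIP}_s(\bar P)$ has probability at least $1-e^{-u}$ whenever*
$$m\ \ge\ L^{C}\,\min\{n^2c_w^2,\;n^{10/3}c_w^{2/3}\}\,\frac{d+u}{s^2}.$$

*(ii) If $n\ge3$, $d\ge2$ and $s\le1/2$, then there is a sample size*
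$$m\ \ge\ L^{-C}\,\min\{n^2c_w^2,\;n^{10/3}c_w^{2/3}\}\,\frac{d+u}{s^2}$$
*at which $\mathrm{NeuRIP}_s(\bar P)$ has probability less than $1-e^{-u}$. This remains true if the biases are restricted to $|b_i|\le\|w_i\|/2$.*

The minimum in the theorem is $M$. The condition in [GK20, Theorem 1] is $m\ge CnV^4du^2/s^2$. Since $L^CM\le C'nV^4$, part (i) implies that theorem for all parameter values, up to the universal constants. The biases in part (ii) are admissible in [GK20], so no threshold for their setting can beat ours by more than a power of $L$.

There are two regimes. For $c_w\le n$, the norm-based scale $n^2c_w^2$ is necessary. For $c_w\ge n$, the width limits how much the neurons can cancel, and the exponent of $c_w$ drops to $2/3$.

## IV. Uniform Generalization of Sublevel Sets of the Empirical Risk

In this section, $\bar P$ consists of the tuples with $\|w_i\|\le c_w$ and $|b_i|\le3\|w_i\|$, without normalization. The labels come from a teacher $y=\phi_{\bar p^*}$ with $\bar p^*\in\bar P$. The sublevel sets are $\bar Q_{y,\xi}=\{\bar q\in\bar P:\|\phi_{\bar q}-y\|_m\le\xi\}$.

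**Theorem 2.** *Let $u\ge2$, and put $\epsilon=C\ln^C(enm)\,(d+u)/m$ and $\tau=\min\{\epsilon^{1/2},n^4\epsilon^{3/2}\}$. With probability at least $1-e^{-u}$, all $\xi\ge0$ and $\bar q\in\bar Q_{y,\xi}$ satisfy*
$$\|\phi_{\bar q}-y\|_\mu\le\max\{\sqrt2\,\xi,\;7nc_w\tau\}.$$

*Proof.* The left side never exceeds $2\sqrt{10}\,nc_w$, so assume $\tau<1$. A difference $\phi_{\bar q}-y$ of norm greater than $7nc_w\tau$ is represented in $\bar P(2n,1/(n\tau))$. This set has $M\le C\min\{\tau^{-2},n^{8/3}\tau^{-2/3}\}\le C/\epsilon$ and $L\le C\ln(enm)$. By Theorem 1(i) with $s=1/2$, every such difference satisfies $\|\phi_{\bar q}-y\|_\mu^2\le2\|\phi_{\bar q}-y\|_m^2$. ∎

For interpolating networks of fixed width, the error thus decays like $m^{-3/2}$ up to logarithms. The rate in [GK20, Theorem 2] is $m^{-1/4}$, and the norm-based scale gives $m^{-1/2}$.

## V. Size Control of Stochastic Processes on Shallow Networks

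Two nearby neurons of opposite sign should be charged for their distance rather than for their size. The next definition does this.

**Definition 2.** Let $\mathcal H$ be the set of $1$-Lipschitz functions $H:\mathbb R^{d+1}\to\mathbb R$ with $H(a\theta)=|a|H(\theta)$ for all $a\in\mathbb R$. The *transport norm* of $\bar p$ is
$$W(\bar p)=\sup_{H\in\mathcal H}\sum_i\kappa_iH(\theta_i).$$
The set $\mathcal D$ of *atoms* consists of the functions $|\langle\theta,\bar x\rangle|-|\langle\theta',\bar x\rangle|$ with $\|\theta-\theta'\|\le1$, and the functions $\langle\theta,\bar x\rangle$ with $\|\theta\|\le1$.

Let $F=\{\phi_{\bar p}:\bar p\in\bar P(n,c_w),\ \|\phi_{\bar p}\|_\mu=1\}$. The following inequality is the main step.

**Lemma 1.** *If $\bar p\in\bar P(n,c_w)$ and $\|\phi_{\bar p}\|_\mu=1$, then $W(\bar p)\le L^C\sqrt M$ and $\phi_{\bar p}\in(1+2W(\bar p))\operatorname{conv}\mathcal D$.*

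*Proof sketch (complete proof in Appendix B).* The $L^2$ norm controls the high frequencies of the kinks along a random line. Few kinks lie near a typical point of the line, so a rank argument turns this into an $L^1$ estimate. We move a test function to high frequencies by multiplying it with a bounded trigonometric polynomial that equals one at the relevant kinks.

**Lemma 2.** *Suppose that $F\subset K\operatorname{conv}\mathcal D$ with $1\le K\le e^{2L}$. If $m\ge L^CK^2(d+u)/s^2$, then $\sup_{f\in F}|\|f\|_m^2-1|\le s$ with probability at least $1-e^{-u}$.*

This is a chaining argument, given in Appendix C. For the lower bound, we build one network whose norm comes from a rare event and then rotate it. Both steps are proved in Appendix D.

**Lemma 3.** *Let $d=2$, $n\ge3$ and $M\ge L^{100}$. There are $f\in F$, with $|b_i|\le\|w_i\|/2$, and a set $B_0$ such that*
$$f^2\le M,\qquad\mu(B_0)\le L^{60}/M,\qquad\int_{B_0^c}f^2\,d\mu\le1/10 .$$

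**Lemma 4.** *Let $d\ge2$ and $u\ge2$. Let $f:\mathbb R^2\to\mathbb R$ be continuous, with $\|f\|_\mu=1$ and $f^2\ge A\ge160$ on a set $B$. Suppose that $A\mu(B)(d+u)\ge Cs$, and put $m=\lceil cA^2\mu(B)(d+u)/s^2\rceil$. Then, with probability greater than $e^{-u}$, some $U\in\mathbb R^{d\times2}$ with orthonormal columns satisfies $|\|f(U^T\cdot)\|_m^2-1|>s$.*

*Proof of Theorem 1.* By homogeneity it suffices to consider $F$. Part (i) follows from Lemmas 1 and 2 with $K=L^C\sqrt M$.

For part (ii), note that $f\mapsto f(U^T\cdot)$ preserves the weight norms, the biases and the $L^2$ norm. First let $M\ge L^{100}$. Take $f$ from Lemma 3, $A=M/(10L^{60})$ and $B=\{f^2\ge A\}$. Then $\int_{B^c}f^2d\mu\le1/5$, so $\mu(B)\ge4/(5M)$ and $A\mu(B)\ge L^{-61}$. If $(d+u)/s\ge L^{62}$, Lemma 4 gives the claim.

Otherwise $(d+u)/s^2\le L^{124}$, and we take $m=\lfloor M/(2L^{60})\rfloor$. With probability at least $1/2$, no sample lies in $B_0$. With probability at least $3/4$, we have $\|f1_{B_0^c}\|_m^2\le2/5$. Hence NeuRIP fails with probability at least $1/4>e^{-u}$.

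Finally, let $M<L^{100}$. We use $f(t,y)=\sqrt2\,\phi(t)$, split into $n$ neurons, and $A=160$. Lemma 4 applies unless $(d+u)/s\le C$. In that case $m=1$ works, because $f$ vanishes with probability $1/2$. ∎

## VI. Conclusion and Outlook

We have determined the sample complexity of NeuRIP in all five parameters $n,c_w,d,s,u$, up to a power of $L$, and have derived a faster uniform rate for interpolating networks. We have not optimized the power of $L$, and we do not claim that the rate in Theorem 2 is optimal for every teacher. Our extremal networks use their biases, so bias-free networks may need fewer samples. The exponents for deeper networks remain open.

## Broader Impact

This work is theoretical. Its lower bound exhibits networks that are small on typical data and large on rare inputs, which limits what a validation sample can certify.

## References

[ACD23] B. Adcock, J. M. Cardenas, N. Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886.

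[AP90] B. Awerbuch, D. Peleg. Sparse partitions. FOCS, 1990.

[BCI+24] F. Bartolucci, M. Carioni, J. A. Iglesias, Y. Korolev, E. Naldi, S. Vigogna. A Lipschitz spaces view of infinitely wide shallow neural networks. arXiv:2410.14591.

[Bou02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. 334, 2002.

[CDG+23] S. Chen, Z. Dou, S. Goel, A. Klivans, R. Meka. Learning narrow one-hidden-layer ReLU networks. arXiv:2304.10524.

[Dir15] S. Dirksen. Tail bounds via generic chaining. Electron. J. Probab. 20, 2015.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[EST20] M. Eigel, R. Schneider, P. Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639.

[GK20] A. Goeßmann, G. Kutyniok. The restricted isometry of ReLU networks: Generalization through norm concentration. arXiv:2007.00479.

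[HSX21] Q. Hong, J. W. Siegel, J. Xu. A priori analysis of stable neural network solutions to numerical PDEs. arXiv:2104.02903.

[SST10] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.

[VW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[ZDKS23] L. Zhou, Z. Dai, F. Koehler, N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.

[ZR26] Z. Zhu, J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

## Appendix A. Cutoffs, Ranks and Covers

Fix an even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and obeys the Gevrey bounds $\|\chi^{(j)}\|_\infty\le C^{j+1}j!^2$. Repeated integration by parts shows that a function with such bounds and fixed compact support has Fourier transform $O(e^{-c\sqrt{|t|}})$. By Cauchy's estimates, the bounds survive multiplication by a function that is holomorphic and bounded by $C$ on a fixed complex neighbourhood of the support. Put $\omega(\lambda)=\chi(\lambda)-\chi(2\lambda)$, which is supported in $\{1/2\le|\lambda|\le2\}$.

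We need three elementary facts. The first is the standard comparison of trace and Hilbert–Schmidt norms. The second is in the spirit of Turán's power sum method. The third is the sparse cover of Awerbuch and Peleg [AP90].

**Lemma 5.** *If $A(z,z')=\sum_{i=1}^Na_i(z)b_i(z')$ with $a_i,b_i\in L^2$, then $\int|A(z,z)|\,dz\le\sqrt N\|A\|_{L^2}$.*

*Proof.* We may take the $b_i$ orthonormal. The left side is then at most $\sum_i\|a_i\|_2\le\sqrt N(\sum_i\|a_i\|_2^2)^{1/2}$. ∎

**Lemma 6.** *For $t_1,\dots,t_N\in\mathbb R$ and $\sigma>0$, there is $T(t)=\sum_{1\le|l|<2N}a_le^{\mathrm il\sigma t}$ with $|T|\le1$ and $T(t_i)=1$ for all $i$.*

*Proof.* Let $v(t)=(2N)^{-1/2}(e^{\mathrm il\sigma t})_{l=1}^{2N}$, and let $\Pi$ project orthogonally onto the span of the $v(t_i)$. The function $Q(t)=\|\Pi v(t)\|^2$ takes values in $[0,1]$ and equals $1$ at each $t_i$. Its mean is $\bar Q=\operatorname{tr}\Pi/(2N)\le1/2$. Take $T=(Q-\bar Q)/(1-\bar Q)$. ∎

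**Lemma 7.** *Given a pseudometric on $[n]$ and $r>0$, let $B_i$ be the closed ball of radius $2r$ about $i$. There is a partition $[n]=\bigcup_lI_l$ such that the sets $S_l=\bigcup_{i\in I_l}B_i$ have diameter at most $Cr\ln(2n)$ and satisfy $\sum_l|S_l|\le2n$.*

*Proof.* Start with $Y=B_i$ for an unassigned index $i$. Let $I$ be the set of unassigned indices whose balls meet $Y$, and let $Y'$ be the union of these balls. If $|Y'|>2|Y|$, replace $Y$ by $Y'$ and repeat; this happens at most $\log_2n$ times. Otherwise, assign $I$ as the next class and start again. The final sets $Y$ of different classes are disjoint, which gives the bound on the sum. ∎

## Appendix B. The Transport Norm of Shallow ReLU Networks

Let $f=\phi_{\bar p}$ be as in Lemma 1. After adding an unused coordinate, we may assume $d\ge2$.

Fix a unit vector $e\in\mathbb R^d$ and put $\alpha_i=\langle w_i,e\rangle$. In the first three subsections, $i$ ranges over the indices with $\alpha_i\ne0$. Define $v_i\in e^\perp$, $\beta_i$ and $c_i$ by
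$$\theta_i=\alpha_i(e+v_i,\beta_i),\qquad c_i=\kappa_i|\alpha_i|\exp(-L^4\|v_i\|^2/2).$$
Then $|c_i|\le V/n$. The letters $g,Z,Z'$ denote independent standard Gaussian vectors in $e^\perp$.

### A. Frequencies along a Line

**Lemma 8.** *For $L^4\le\Lambda\le e^{4L}$, we have $\int_{\Lambda/2\le|\lambda|\le2\Lambda}\mathcal E(\lambda)\,d\lambda\le C\Lambda^4$, where*
$$\mathcal E(\lambda)=\sum_{i,j}c_ic_j\exp\Big(\mathrm i\lambda(\beta_i-\beta_j)-\tfrac12(\lambda^2-L^4)\|v_i-v_j\|^2\Big).$$

*Proof.* Let $y$ be standard Gaussian in $e^\perp$, and put $X_i=\beta_i+\langle v_i,y\rangle$. Integration by parts gives
$$F_\lambda(y):=\int f(te+y)\,\partial_t^2\big[\chi(t/5)e^{-\mathrm i\lambda t}\big]dt=\sum_i\kappa_i|\alpha_i|\,\chi(X_i/5)\,e^{\mathrm i\lambda X_i}.$$
The Gaussian density is bounded below on $[-10,10]$. Expanding the derivative and applying Plancherel's identity therefore yields $\int_{|\lambda|\le2\Lambda}\mathbb E|F_\lambda|^2d\lambda\le C\Lambda^4$.

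For $|\lambda|\ge\Lambda/2$, write $y=\sqrt{1-L^4/\lambda^2}\,g+L^2Z/\lambda$. We claim that, up to a negligible error in mean square,
$$\mathbb E_ZF_\lambda=\sum_ic_i\exp\Big(\mathrm i\lambda\big(\beta_i+\sqrt{1-L^4/\lambda^2}\,\langle v_i,g\rangle\big)\Big).\tag{1}$$
If $\|v_i\|\le1/L$, then $|\beta_i|\le4$, so $\chi(X_i/5)=1$ outside an event of probability $2e^{-L^2/2}$. Without the cutoff, the $i$-th terms agree exactly.

If $\|v_i\|>1/L$, then $c_i$ is negligible. Write $\chi(X/5)=\int\varrho(\nu)e^{\mathrm i\nu X}d\nu$. The $i$-th term on the left has modulus at most
$$|\alpha_i|\int|\varrho(\nu)|\exp\big(-\tfrac12L^2(1+\nu/\lambda)^2\big)d\nu .$$
Splitting the integral at $|\nu|=|\lambda|/2$ shows that this is negligible too.

The right side of (1) has mean square $\mathcal E(\lambda)$, so Jensen's inequality finishes the proof. ∎

### B. From Mean Squares to Absolute Values

Let $G_\delta$ be the density of $\delta Z$. Let $\pi(z)$ be the point of $\{v_i\}$ nearest to $z$, with ties broken by index. If $\pi(v_i+\delta Z)=v_j$, then $\|v_j-v_i\|^2\le2\delta\langle Z,v_j-v_i\rangle$. Hence
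$$\mathbb P\big(\|\pi(v_i+\delta Z)-v_i\|>2L\delta\big)\le ne^{-L^2/2}.\tag{2}$$
Put $t_i=\beta_i+\langle v_i,g\rangle$ and
$$\Omega=\{g:\ |\langle v_i-v_j,g\rangle|\le L\|v_i-v_j\|\text{ for all }i,j\}.$$
A union bound gives $\mathbb P(\Omega)\ge1/2$. Finally, let $\psi_\Lambda(t)=\frac1{2\pi}\int\omega(\lambda/\Lambda)e^{\mathrm i\lambda t}d\lambda$.

**Lemma 9.** *For $e^{-2L}\le\delta\le L^{-10}$ and $L^{10}/\delta\le\Lambda\le e^{4L}$, the quantity*
$$Y(\delta,\Lambda)=\iint\Big|\sum_ic_iG_\delta(z-v_i)\,\psi_\Lambda(t_i-t)\Big|\,dz\,dt$$
*satisfies $\mathbb E[1_\Omega Y(\delta,\Lambda)]\le CL^2\sqrt n\,\Lambda^{3/2}$.*

*Proof.* Resolving the $v_i$ at scale $\delta$ uses up part of the variance of $g$. We first bound a deformation of $Y$ in which a variance $k$ is set aside, and then extrapolate to $k=0$.

**Step 1: the deformation.** Put $R=\lceil L^2\rceil$ and $k_1=4R^2/\delta^2$, and define
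$$\varepsilon_k(\lambda)=\lambda\big(1-\sqrt{1-k/\lambda^2}\big),\qquad\psi^{k,a}(t)=\frac1{2\pi}\int\omega(\lambda/\Lambda)\,e^{\mathrm i\lambda t+\mathrm ia\varepsilon_k(\lambda)}d\lambda .$$
For complex $|k|\le3k_1$ and complex $|\lambda|\ge\Lambda/4$, the function $\varepsilon_k(\lambda)$ is holomorphic and bounded by $Ck_1/\Lambda\le CL^{-6}/\delta$. By Appendix A,
$$|\psi^{k,a}(t)|\le C\Lambda e^{-c\sqrt{\Lambda|t|}}\qquad\text{for }|k|\le3k_1,\ |a|\le2L^2\delta.\tag{3}$$
Define
$$a_i(z)=\langle\pi(z)-v_i,g\rangle,\qquad D_i=\{z:\|\pi(z)-v_i\|\le2L\delta\},\qquad J_i=\{t:|t-t_i|\le L^4/\Lambda\}.$$
For $g\in\Omega$ and $z\in D_i$, we have $|a_i(z)|\le2L^2\delta$. Thus
$$\Xi_k(g,z,t)=1_\Omega(g)\sum_ic_i1_{D_i}(z)1_{J_i}(t)\,\psi^{k,a_i(z)}(t_i-t)\,G_\delta(z-v_i)$$
is a holomorphic function of $k$ in the disc $|k|<3k_1$, with values in $L^1(\mathbb P\otimes dz\otimes dt)$ and norm at most $CV$. Since $\psi^{0,a}=\psi_\Lambda$, estimates (2) and (3) show that $\|\Xi_0\|_1$ differs negligibly from $\mathbb E[1_\Omega Y]$.

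**Step 2: real $k\in[\delta^{-2},k_1]$.** Choose $\delta'>0$ with $k=L^4+\frac1{2\delta^2}+\frac1{2\delta'^2}$. For $\zeta=(z,\tilde z)$, put $U_i(\zeta)=(G_\delta(z-v_i)G_{\delta'}(\tilde z-v_i))^{1/2}$. A Gaussian integral gives
$$\langle U_i,U_j\rangle^2=\exp\big(-\tfrac12(k-L^4)\|v_i-v_j\|^2\big).\tag{4}$$
Consider the kernels
$$A_t(\zeta,\zeta')=\sum_ic_i\,\psi^{k,a_i(z)}(t_i-t)\,U_i(\zeta)U_i(\zeta').$$
The transform $\int A_te^{\mathrm i\lambda t}dt$ equals
$$\omega(\lambda/\Lambda)\,e^{\mathrm i\varepsilon_k(\lambda)\langle\pi(z),g\rangle}\sum_ic_i\,e^{\mathrm i\lambda(\beta_i+\sqrt{1-k/\lambda^2}\langle v_i,g\rangle)}\,U_i(\zeta)U_i(\zeta').$$
The second factor has modulus one. By (4), the expected squared $L^2(d\zeta\,d\zeta')$ norm is exactly $\omega(\lambda/\Lambda)^2\mathcal E(\lambda)$. Lemma 8 gives $\mathbb E\int\|A_t\|_2^2\,dt\le C\Lambda^4$.

Let $\tilde A_t$ arise from $A_t$ by inserting $1_{D_i}(z)1_{J_i}(t)$ into the $i$-th term. On $\Omega$, the change is negligible in $L^2(dt\,d\zeta\,d\zeta')$. For $z\in D_i$ this follows from (3). For $z\notin D_i$ it follows from (2), because $\int|\psi^{k,a}|^2\le C\Lambda$ for every real $a$.

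The kernel $\tilde A_t$ is a sum of $N(t)=\sum_i1_{J_i}(t)$ products, and $\int N(t)\,dt\le2nL^4/\Lambda$. On $\Omega$, integrating its diagonal over $\tilde z$ gives $\Xi_k$. Lemma 5 and the Cauchy–Schwarz inequality yield
$$\|\Xi_k\|_1\le\mathbb E\Big[1_\Omega\int\sqrt{N(t)}\,\|\tilde A_t\|_2\,dt\Big]\le CL^2\sqrt n\,\Lambda^{3/2}.\tag{5}$$

**Step 3: extrapolation.** Let $P$ be the Taylor polynomial of degree $R$ of $k\mapsto\Xi_k$ at zero. Its error on $[0,k_1]$ is at most $CV3^{-R}$, which is negligible. Markov's inequality for polynomials states that $\max_{[0,k_1]}\|P'\|\le2R^2k_1^{-1}\max_{[0,k_1]}\|P\|$; the vector-valued form follows by testing with functionals. Therefore
$$\max_{[0,k_1]}\|P\|\le\max_{[\delta^{-2},k_1]}\|P\|+\tfrac12\max_{[0,k_1]}\|P\|.$$
So (5) also holds at $k=0$, with a larger constant. ∎

### C. Localized Test Functions

**Lemma 10.** *Let $V\ge n^2$, let $S\subset[n]$ be nonempty, and let $H:e^\perp\times\mathbb R\to[-1,1]$ be $1$-Lipschitz. Suppose that $H$ vanishes within distance $L^{-5}$ of $(v_i,\beta_i)$ for every $i\notin S$. Then*
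$$\Big|\sum_ic_iH(v_i,\beta_i)\Big|\le L^C|S|\,(nV)^{1/3}.$$

*Proof.* Put $\eta=(n^2/V)^{2/3}$ and $\delta_j=2^{-j}L^{-10}$ for $0\le j\le J$, where $\eta/2<2^{-J}\le\eta$. Fix $g\in\Omega$.

**Step 1: decomposition into scales.** On $\{v_i\}\times\mathbb R$, the function $H^g(v,t)=H(v,t-\langle v,g\rangle)$ is $1$-Lipschitz in $t$ and $(1+L)$-Lipschitz in $v$. Let $h_j(v,\cdot)$ be the convolution of $H^g(v,\cdot)$ with the kernel whose Fourier transform is $\chi(\delta_j\lambda)$. Then $|h_j-H^g|\le C\delta_j$. Set
$$H_{ij}=\mathbb E_Z\,h_j(\pi(v_i+\delta_jZ),t_i),\qquad H_{i,-1}=0 .$$
By (2),
$$|H_{ij}-H(v_i,\beta_i)|\le CL^2\delta_j.\tag{6}$$
For $i\notin S$, the number $H_{ij}$ is negligible. Indeed, $H^g(v,t)$ then vanishes whenever $\|v-v_i\|\le2L\delta_j$ and $|t-t_i|\le L^4\delta_j$, and the kernel has negligible mass beyond $L^4\delta_j$.

Put $\Theta_0(z,t)=h_0(\pi(z),t)$. For $j\ge1$ and $z'=z+\sqrt3\,\delta_jZ'$, put
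$$\Theta_j(z,t)=\mathbb E_{Z'}\Big[\big(h_j(\pi(z),t)-h_{j-1}(\pi(z'),t)\big)\,1\{\|\pi(z)-\pi(z')\|\le6L\delta_j\}\Big].$$
For all $j\ge0$ we have $|\Theta_j|\le L^{11}\delta_j$, and $\Theta_j(z,\cdot)$ has spectrum in $[-2/\delta_j,2/\delta_j]$. If $z=v_i+\delta_jZ$, then $z'$ has the law of $v_i+\delta_{j-1}Z$. By (2), the indicator is then $1$ outside an event of negligible probability. Hence, up to a negligible error,
$$H_{ij}-H_{i,j-1}=\int\Theta_j(z,t_i)\,G_{\delta_j}(z-v_i)\,dz.\tag{7}$$

**Step 2: moving to high frequencies.** Let $\Lambda_j=L^{10}/\delta_j$. Take $T_j$ from Lemma 6 for the points $t_i$ with $i\in S$ and for $\sigma=2\Lambda_j$. We may replace $\Theta_j(z,t)$ by $\tilde\Theta_j(z,t)=\Theta_j(z,t)T_j(t)$ in (7): for $i\in S$ nothing changes, and for $i\notin S$ both sides remain negligible.

The spectrum of $\tilde\Theta_j(z,\cdot)$ lies in $\{\Lambda_j<|\lambda|<4|S|\Lambda_j\}$. On this set $\sum_\Lambda\omega(\lambda/\Lambda)=1$, where $\Lambda$ runs over the numbers $2^l\Lambda_j<8|S|\Lambda_j$ with $l\ge0$. Consequently,
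$$\tilde\Theta_j(z,t_i)=\sum_\Lambda\int\tilde\Theta_j(z,t)\,\psi_\Lambda(t_i-t)\,dt .$$
Up to a negligible error, this gives
$$\Big|\sum_ic_i(H_{ij}-H_{i,j-1})\Big|\le L^{11}\delta_j\sum_\Lambda Y(\delta_j,\Lambda).$$

**Step 3: summation.** Sum over $j$, use (6) with $j=J$ for $i\in S$, and average over $g\in\Omega$. Lemma 9 applies to every pair $(\delta_j,\Lambda)$ and yields
$$\Big|\sum_ic_iH(v_i,\beta_i)\Big|\le L^C\big(\sqrt n\,|S|^{3/2}\eta^{-1/2}+|S|\,\eta V/n\big).$$
Since $|S|\le n$ and $n\eta^{-1/2}=\eta V/n=(nV)^{1/3}$, the claim follows. ∎

### D. Proof of Lemma 1

Every $H\in\mathcal H$ satisfies $|H(\theta)|\le\|\theta\|$, so $W(\bar p)\le\sqrt{10}\,V$. This proves the bound for $V\le n^2$. Now let $V\ge n^2$ and fix $H\in\mathcal H$.

Apply Lemma 7, with $r=L^{-4}$, to the points $\hat\theta_i=\theta_i/\|w_i\|$ and the pseudometric $\operatorname{dist}(\theta,\theta')=\min_\pm\|\theta\pm\theta'\|$. Put $\Psi_0=0$ and
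$$\Psi_l(\theta)=\Big(1-r^{-1}\min_{i\in I_1\cup\dots\cup I_l}\operatorname{dist}(\theta,\hat\theta_i)\Big)_+ .$$
The difference $\Psi_l-\Psi_{l-1}$ is even and $2/r$-Lipschitz. It vanishes unless its argument is within distance $r$ of some $\hat\theta_i$ with $i\in I_l$. For $\theta=(w,b)$ with $w\ne0$, set
$$H_l(\theta)=H(\theta)\,(\Psi_l-\Psi_{l-1})(\theta/\|w\|).$$
Then $\sum_lH_l(\theta_i)=H(\theta_i)$ for every $i$.

Fix $l$ and choose $e=w_j/\|w_j\|$ for some $j\in I_l$. Define
$$\tilde H(v,\beta)=\exp(L^4\|v\|^2/2)\,H_l(e+v,\beta).$$
The class $I_l$ has diameter at most $CL^{-3}$. Hence $H_l(\theta_i)=0$ when $\alpha_i=0$, and $\tilde H$ is supported in $\{\|v\|\le L^{-2},\,|\beta|\le4\}$.

The map $(v,\beta)\mapsto(e+v,\beta)/\|e+v\|$ is $C$-Lipschitz on $\{|\beta|\le5\}$. So $\tilde H$ is bounded by $C$ and is $CL^4$-Lipschitz. Moreover, if $\tilde H$ is nonzero within distance $L^{-5}$ of $(v_i,\beta_i)$, then $\hat\theta_i$ is within distance $2r$ of the class $I_l$, and thus $i\in S_l$. Lemma 10, applied to $L^{-5}\tilde H$, gives
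$$\Big|\sum_i\kappa_iH_l(\theta_i)\Big|=\Big|\sum_ic_i\tilde H(v_i,\beta_i)\Big|\le L^C|S_l|(nV)^{1/3}.$$
Summing over $l$ proves $W(\bar p)\le L^Cn^{4/3}V^{1/3}=L^C\sqrt M$.

It remains to represent $f$ by atoms. Let $X=\bigcup_i\mathbb R\theta_i$, and consider the finite-dimensional space of functions $H$ on $X$ with $H(a\theta)=|a|H(\theta)$. Let $\mathcal K$ be the convex hull of the functionals $H\mapsto H(\theta)-H(\theta')$, where $\theta,\theta'\in X$ and $\|\theta-\theta'\|\le1$. The polar of $\mathcal K$ consists of the $1$-Lipschitz functions in this space. Each of them extends to an element of $\mathcal H$ by the formula $\inf_{\theta'\in X}(H(\theta')+\|\theta-\theta'\|)$.

By the bipolar theorem, $H\mapsto\sum_i\kappa_iH(\theta_i)$ lies in $W(\bar p)\overline{\mathcal K}$. Since $\mathcal K$ is symmetric, convex and finite-dimensional, $\overline{\mathcal K}\subset2\mathcal K$. Evaluating at $H=|\langle\cdot,\bar x\rangle|$ shows that
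$$f_0=\tfrac12\sum_i\kappa_i|\langle\theta_i,\bar x\rangle|\in W(\bar p)\operatorname{conv}\mathcal D .$$
Atoms have $L^2$ norm at most one. The remainder $f-f_0$ has the form $\langle\theta,\bar x\rangle$, with $\|\theta\|=\|f-f_0\|_\mu\le1+W(\bar p)$. ∎

## Appendix C. Sample Complexity for Achieving NeuRIP

We prove Lemma 2. Write $\mathcal N$ for covering numbers, and put $q=L$ and $B=KL^2$.

**Clipping and entropy.** Clip every atom to $[-L^2,L^2]$, and let $\mathcal C$ be $K$ times the convex hull of the clipped atoms. Clipping a representation of $f\in F$ gives a function $h_f\in\mathcal C$. The difference $|f-h_f|$ is at most $K$ times a convex combination of the functions
$$r_v(x)=(|\langle v,x\rangle|-L^2+1)_+,\qquad\|v\|\le1 .$$
Their $L^q(\mu)$ norms are negligible, and hence so is $\|f-h_f\|_{L^q(\mu)}$.

The subgraph of a clipped atom is a Boolean combination of at most six half-spaces in $\mathbb R^{d+1}$, so these subgraphs have VC dimension at most $Cd$. By [VW96, Theorem 2.6.7], for every probability measure $P$ and $0<\epsilon<1$, the clipped atoms have an $\epsilon L^2$-net in $L^q(P)$ of log-cardinality at most $Cdq\ln(2/\epsilon)$.

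We now use Maurey's sampling argument. By Hoeffding's inequality and Fubini's theorem, every element of $\mathcal C$ is within $CB\sqrt{q/k}$ in $L^q(P)$ of $K$ times an average of $k$ clipped atoms. Thus $\ln\mathcal N(\mathcal C,L^q(P),\epsilon)\le Cdq^2(B/\epsilon)^2\ln(2B/\epsilon)$ for $\epsilon\le B$, and
$$\int_{e^{-5L}}^\infty\sqrt{\ln\mathcal N(\mathcal C,L^q(P),\epsilon)}\,d\epsilon\le KL^5\sqrt d.\tag{8}$$

**Case $s\ge e^{-4L}$.** Let $\Delta$ be the supremum of $|\|h\|_m^2-\|h\|_\mu^2|$ over all $h\in\mathcal C$ with $\|h\|_\mu\le2$. For two such functions and the empirical measure $P_m$, Hölder's inequality gives
$$\|h^2-h'^2\|_m\le\|h-h'\|_{L^q(P_m)}\,\|h+h'\|_m^{1-2/q}(2B)^{2/q}\le C\sqrt{4+\Delta}\,\|h-h'\|_{L^q(P_m)}.$$
Symmetrization, the truncated Dudley integral and (8) yield
$$\mathbb E\Delta\le C\sqrt{4+\mathbb E\Delta}\,\big(e^{-5L}+KL^5\sqrt{d/m}\big).$$
So $\mathbb E\Delta\le s/100$. The functions $h^2$ are bounded by $B^2$ and have variance at most $4B^2$. Talagrand's inequality [Bou02] therefore gives, with probability at least $1-e^{-u}/2$,
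$$\Delta\le2\,\mathbb E\Delta+C\big(B\sqrt{u/m}+B^2u/m\big)\le s/20 .$$

For fixed $v$, the quantity $\|r_v\|_m$ has negligible mean and is an $m^{-1/2}$-Lipschitz function of the sample. Apply Gaussian concentration on an $e^{-L^2}$-net of the unit ball. Outside an event of probability $e^{-m/2}$, the sample matrix has operator norm at most $3\sqrt m$, which controls the passage to all $v$. With probability at least $1-e^{-u}/2$, we obtain
$$\sup_{f\in F}\|f-h_f\|_m\le CK\big(e^{-cL^2}+L\sqrt{(d+u)/m}\big)\le s/20 .$$
Also $\|f-h_f\|_\mu\le s/20$. On both events, $|\|f\|_m-1|\le s/5$ for all $f\in F$, which implies the claim.

**Case $s<e^{-4L}$.** For $f,f'\in F\cup\{0\}$, put $X=f^2-f'^2$. All norms now refer to $\mu$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. We have $\|f+f'\|_2\le2$ and $\|f+f'\|_{\psi_2}\le CV$.

Let $1/a=1/2-1/q$. Hölder's inequality and interpolation between $L^2$ and $L^4$ give
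$$\|X\|_a\le C\|f-f'\|_q(CV)^{8/q}\le C\|f-f'\|_q .$$
For integers $k\ge3$, it follows that
$$\mathbb E|X|^k\le\|X\|_a^2\,\|X\|_{(k-2)q/2}^{k-2}\le k!\,\big(C\|f-f'\|_q\big)^2\big(CLV\|f-f'\|_{\psi_2}\big)^{k-2}.$$
By Bernstein's inequality, an increment of the process $\|f\|_m^2-\|f\|_\mu^2$ exceeds $\sqrt t\,d_2+t\,d_1$ in modulus with probability at most $2e^{-t}$, where
$$d_2=C\|f-f'\|_q/\sqrt m,\qquad d_1=CLV\|f-f'\|_{\psi_2}/m .$$
For such a process, which vanishes at $f=0$, [Dir15, Theorem 3.5] and Dudley's estimate bound the supremum, with probability at least $1-e^{-u}$, by
$$C\Big(\int_0^\infty\!\sqrt{\ln\mathcal N(d_2,\epsilon)}\,d\epsilon+\int_0^\infty\!\ln\mathcal N(d_1,\epsilon)\,d\epsilon+\sqrt u\operatorname{diam}_{d_2}+u\operatorname{diam}_{d_1}\Big).$$
Discretizing each $\theta_i$ gives $\ln\mathcal N(F,\psi_2,\epsilon)\le Cnd\ln(2+CV/\epsilon)$. We use this for $d_1$. Since $\|\cdot\|_q\le C\sqrt q\|\cdot\|_{\psi_2}$, it also handles the $L^q$ scales below $Ce^{-5L}$. The larger $L^q$ scales are covered by (8). The supremum is thus at most
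$$CKL^5\sqrt{(d+u)/m}+CLnV^2(d+u)/m\le s/2+CLe^{2L}s^2\le s .\qquad∎$$

## Appendix D. Networks Localized on Rare Events

### A. Proof of Lemma 3

We use coordinates $(t,y)$ on $\mathbb R^2$. In both cases below we construct a network $\tilde f$ and take $f=\tilde f/\|\tilde f\|_\mu$.

**Case $n\le L^{16}$.** Here $c_w^{2/3}\ge M/L^{54}\ge L^{46}$, and consequently $M\ge c_w^{2/3}$. Let $\delta=C_0c_w^{-2/3}$ with a large constant $C_0$, and put
$$\tilde f=\phi(t/\delta+1)-2\phi(t/\delta)+\phi(t/\delta-1).$$
This hat is bounded by $1$ and supported in $B_0=\{|t|\le\delta\}$. Its weights are at most $2/\delta$, its bias ratios are at most $\delta$, and $\|\tilde f\|_\mu^2\ge c\delta$. All claims follow for large $C_0$.

**Case $n>L^{16}$.** Put
$$N=\min\{V,n^2\},\qquad\delta=L^{-7}(N/V)^{2/3},\qquad\rho=L^{60}/N^2=:e^{-R^2/2}.$$
Then $\delta\rho=L^{53}/M$ and $4\le R^2\le4L$.

*A smooth function that is small for $|y|<R$.* Let $D=\lceil L^4\rceil$ and
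$$Q(y)=\sin^{2D}\Big(\frac{\pi y}{2R}\Big)=\sum_{|j|\le D}q_je^{\mathrm ij\pi y/R}.$$
The coefficients are real and even in $j$, with $\sum_j|q_j|=1$. Let $\lambda$ be Gaussian with mean $1$ and variance $L^{-10}$, and put $\psi(\tau)=\mathbb E\cos(\lambda\tau)=e^{-\tau^2/(2L^{10})}\cos\tau$. Define
$$\Phi(t,y)=\sum_jq_j\,\psi(t/\delta+j\pi y/R)=\mathbb E\big[\cos(\lambda t/\delta)\,Q(\lambda y)\big].$$

If $|y|\le R-1/R$, then $|\lambda y|\le R-1/(2R)$ outside an event of negligible probability. In that range $Q\le e^{-cD/R^4}$, so $\Phi(t,y)$ is negligible.

On the rectangle $|t|\le\delta/2$, $R-L^{-5}\le y\le R$, the bound $|Q'|\le\pi D/R$ gives $\mathbb E|Q(\lambda y)-1|\le C/L$. Hence $\Phi\ge3/4$ there.

*Passing to a network.* Place $\lfloor n/(2D+1)\rfloor$ equidistant knots on $[-L^6,L^6]$, including the endpoints. The mesh $h$ satisfies $1/n\le h\le CL^{10}/n$. Let $\tilde\psi$ be the continuous piecewise linear function that agrees with $\psi$ at the interior knots and vanishes for $|\tau|\ge L^6$. We have $|\psi''|\le C$, and $\psi$ is negligible for $|\tau|\ge L^6-1$. So $|\tilde\psi-\psi|\le Ch^2$, and the slope of $\tilde\psi$ jumps by at most $Ch$ at each knot.

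Replacing $\psi$ by $\tilde\psi$ in the sum defining $\Phi$ gives a network $\tilde f$ with at most $n$ neurons. It satisfies
$$|\tilde f|\le1,\qquad|\tilde f-\Phi|\le Ch^2,\qquad\|w_i\|\le Ch/\delta,\qquad|b_i|/\|w_i\|\le L^6\delta\le1/2 .$$
It is supported in $\Sigma=\{|t|\le\delta L^6(1+|y|)\}$, and the rectangle shows that $\|\tilde f\|_\mu^2\ge c\delta\rho L^{-5}$. Therefore
$$\frac{\|w_i\|^2}{\|\tilde f\|_\mu^2}\le\frac{CL^{25}}{n^2\delta^3\rho}=CL^{-14}c_w^2,\qquad f^2\le CL^{-48}M .$$
Take $B_0=\Sigma\cap\{|y|\ge R-1/R\}$. Then $\mu(B_0)\le CL^6\delta\rho\le L^{60}/M$, and
$$\int_{B_0^c}f^2\,d\mu\le\frac{Ch^4\mu(\Sigma)}{\delta\rho L^{-5}}\le\frac{CL^{51}}{n^4\rho}\le CL^{-9}.\qquad∎$$

### B. Proof of Lemma 4

We hide a small perturbation of $\mu$ in a random plane, following the second moment method for hidden directions (see [DKS17]). Let $\mathcal F$ be the event in the lemma, and suppose that $\mathbb P(\mathcal F)\le e^{-u}$.

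Put $\epsilon=100s/A$. Given a standard Gaussian sample in $\mathbb R^2$, replace each point independently, with probability $\epsilon$, by a draw from $\frac12(\mu(\cdot\mid B)+\mu(\cdot\mid-B))$. The resulting points have an even density $r$ with respect to $\mu$, and $\operatorname{Var}r\le\epsilon^2/\mu(B)$. We choose the constant $c$ in the lemma so that $m\operatorname{Var}r\le(d+u)/100$. We then choose $C$ so that $m\epsilon$ is large.

With probability at least $0.95$, at least $m\epsilon/4$ replacement points lie in $B$. With probability at least $0.95$, the removed values of $f^2$ sum to at most $20m\epsilon$. On both events, $\|f\|_m^2$ increases by at least $\epsilon(A/4-20)>2s$. The original sample satisfies $|\|f\|_m^2-1|\le s$ with probability at least $1-e^{-2}$. Hence the new sample violates this inequality with probability at least $3/4$.

Let $U,U'$ be independent uniformly distributed orthonormal $2$-frames, and put $Y=\mathbb E_U\prod_jr(U^Tx_j)$. We have just shown that $\mathbb E[Y1_{\mathcal F}]\ge3/4$.

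Let $\Gamma=U^TU'$, and let $r_k$ be the normalized Hermite coefficient tensors of $r$. Since $r$ is even, $r_1=0$, and
$$\mathbb E_x\big[r(U^Tx)\,r(U'^Tx)\big]=1+\sum_{k\ge2}\langle r_k,\Gamma^{\otimes k}r_k\rangle\le1+\|\Gamma\|_{\rm op}^2\operatorname{Var}r .$$
Each of the four entries $\gamma$ of $\Gamma$ is distributed as a coordinate of a uniform unit vector, so $\mathbb E(d\gamma^2)^k\le(2k-1)!!$. Using $\|\Gamma\|_{\rm op}\le\min\{1,\|\Gamma\|_F\}$ and Hölder's inequality, we get
$$\mathbb EY^2\le e^{u/100}\,\mathbb E\,e^{4d\gamma^2/100}\le e^{u/100}\,(0.92)^{-1/2}.$$
The Cauchy–Schwarz inequality now gives $9/16\le\mathbb P(\mathcal F)\,\mathbb EY^2\le1.05\,e^{-0.99u}<0.15$, a contradiction. ∎
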